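# Optimal Observation Reuse in Non-Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

We ask how much a network of $n$ agents gains when every observation is used in $M$ consecutive log-linear belief updates, and how the $M$ uses should be weighted. We consider finitely many hypotheses, independent observations, and a fixed primitive doubly stochastic combination matrix. When the evidence in an observation has a stretched-exponential, exponential or lighter upper tail, we find the exact optimal error exponent over all bounded reuse weights of unit sum, including signed, time-varying and data-dependent weights. The optimum is attained by weights proportional to the tail probabilities of the return time of a random walk on the network, whatever the likelihoods. On a transitive network with stretched-exponential tails, the resulting speed-up is exactly the expected number of distinct agents that the walk visits in $M$ time instants. The speed-up never exceeds $\min(M,n)$, and equal weights obtain at least half of it. For identical agents testing a Gaussian shift, where reuse cannot change the exponent, we find in closed form the infimum of the mean delay behind a fusion center over all deterministic reuse weights. On lazy symmetric transitive networks, reuse lowers this delay from the order of Kemeny's constant to the order of the intersection time of two random walks.

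**Additional Key Words and Phrases:** Non-Bayesian social learning, observation reuse, varentropy, error exponent, range of a random walk, intersection time

## 1 INTRODUCTION

In log-linear social learning, each agent takes a weighted geometric mean of its neighbors' beliefs and multiplies it by the likelihood of a private observation [10, 13]. Bhotto and Tay [3, 4] proposed to multiply by the likelihoods of the $M$ latest observations instead. Their Observation Reusing Varentropy constrained (ORV) algorithm [4] also includes a penalty on the squared log-likelihood. They report faster convergence, of order $M^2$ when the penalty is absent.

An observation carries no more information for being used twice, and reuse does nothing for the error exponent of an isolated agent. It is therefore not clear that reuse can make decisions more reliable, as opposed to making beliefs more extreme. In this paper, we determine what reuse is worth in a network, and which reuse weights are best.

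### 1.1 Related Work

The error exponents of log-linear social learning and consensus-based detection are known when the log-likelihood ratios have everywhere finite moment generating functions [1, 10]. With a fixed doubly stochastic combination matrix, the agents then attain the exponent of a fusion center. This moment condition fails for Gaussian likelihoods whose variances depend on the hypothesis, such as those in the location identification model of [4].

Recent work looks beyond the exponent. Huang and Wang [8] bound the delay of social learning behind a fusion center, and Scala et al. [15] compute the asymptotic error ratio for a Gaussian shift. The latter also show that the speed at which beliefs vanish is not a valid measure of performance. Carpentiero et al. [5] derive a limit for arbitrary decentralized strategies in terms of graph distances, again for everywhere finite moment generating functions. To our knowledge, the reuse weights have not been optimized before, and no matching converse for reuse is available.

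We use several classical ideas. A single summand can govern the large deviations of a weighted sum, as shown for stretched-exponential tails in [7, 12] and for outlying weights in [2, 11]. The relation between return times and the range of a random walk goes back to [6]. Our Gaussian optimization follows the spectral factorization method of Wiener filtering [9]. The spectral description of the intersection time is from [14].

### 1.2 Our Contributions

We propose a return-time reuse (RTR) algorithm. Under the network and tail assumptions of Sections 2 and 4, we prove that it has the best error exponent among all reuse rules with the same window, and we compute this exponent. The converse allows weights that are negative, are coordinated across agents, or depend on future data. We also obtain the exact exponent of ORV. For two hypotheses and exponential tails, the shortest window that matches a fusion center is given by quantiles of hitting times.

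In addition, we solve the corresponding problem for identical agents with Gaussian scores and deterministic weights. Here the gain from reuse is a shorter delay. On lazy symmetric transitive networks, the best delay has the order of the $\ell^2$ norm of the network's relaxation times. Without reuse, it has the order of their $\ell^1$ norm.

Section 2 defines reuse rules, and Section 3 introduces RTR. Section 4 gives the optimal exponent and Section 5 the optimal Gaussian delay. Section 6 works out two applications, and Section 7 concludes. The two main propositions are proved in the appendices.

## 2 SOCIAL LEARNING WITH OBSERVATION REUSE

Consider $n\ge 2$ agents and a finite hypothesis set $\Theta$ with at least two elements. Agent $j$ observes $s_{j,t}$ at times $t=1,2,\dots$. All observations are independent, and the law of $s_{j,t}$ does not depend on $t$. Agent $j$ holds mass functions or densities $l_j(\cdot|\theta)$ that are almost surely positive and finite at its observations. They need not include the true law. For a fixed varentropy weight $\beta\ge0$, the loss of $\theta$ is, as in [4],

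$$h_{j,t}(\theta)=-\log l_j(s_{j,t}|\theta)+\beta\log^2 l_j(s_{j,t}|\theta).$$

Throughout, the initial beliefs are uniform, and the combination matrix $A$ is fixed, doubly stochastic and primitive. We call $A$ *transitive* if any agent can be mapped to any other by a permutation that preserves $A$.

**DEFINITION 1.** *A reuse rule with window $M$ is a family of real random variables $w_{j,t}(m)$, $0\le m<M$, bounded in absolute value by a common constant, with $\sum_m w_{j,t}(m)=1$ for all $j,t$. The beliefs are updated by*

$$\mu_{i,k}(\theta)\propto\prod_{j=1}^n\mu_{j,k-1}(\theta)^{A_{ij}}\,\exp\Big(-\sum_{m=0}^{\min(M,k)-1}w_{i,k-m}(m)\,h_{i,k-m}(\theta)\Big).\tag{1}$$

*The rule is fixed if $w_{j,t}(m)=w_j(m)$ is deterministic and does not depend on $t$.*

The unit sum gives all observations the same weight in the long run. The case $M=1$ is learning without reuse, which for $\beta=0$ is the rule of [13]. The ORV beliefs are those of (1) with equal weights $1/M$, raised to the power $M$ and renormalized. This operation changes no agent's ranking of the hypotheses, so we identify ORV with equal weights.

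Let $e_j$ be the $j$-th coordinate vector, and set $w_{j,t}(m)=0$ for $m\ge M$. The influence of $s_{j,t}$ on the agents after $\tau$ rounds is the vector $b_{j,t}(\tau)$ defined by

$$b_{j,t}(-1)=0,\qquad b_{j,t}(\tau)=A\,b_{j,t}(\tau-1)+w_{j,t}(\tau)e_j.\tag{2}$$

Put $u_{ij}(t,k)=n[b_{j,t}(k-t)]_i$. Unrolling (1) shows that, up to a term not depending on $\theta$,

$$n\log\mu_{i,k}(\theta)=-\sum_{t=1}^k\sum_{j=1}^n u_{ij}(t,k)\,h_{j,t}(\theta).\tag{3}$$

The powers of $A$ converge geometrically to $\mathbf 1\mathbf 1^T/n$. Since the weights are bounded and have unit sum, there are deterministic constants $K$ and $\rho\in(0,1)$ with

$$|u_{ij}(t,k)-1|\le K\rho^{k-t}.\tag{4}$$

By *fusion center* we mean the rule (3) with $u\equiv1$.

## 3 RETURN TIMES AND OBSERVATION REUSE

Without reuse, $u_{jj}(k,k)=n$: an agent gives its newest observation $n$ times the weight that a fusion center would. Reuse can lower this peak by releasing the observation gradually, while the network carries away what has already been released. In this section, we find the lowest possible peak.

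Let $Z_0,Z_1,\dots$ be the Markov chain with transition matrix $A$. We write $\mathbb P_i$ for its law started at $i$, and $\mathbb P_\pi$ for its law started uniformly. Let $H_j$ and $H_j^+$ be its first visits to $j$ at a time $\ge0$ and $\ge1$, respectively. Define

$$q_j(m)=\mathbb P_j(H_j^+>m),\qquad R_j(M)=\sum_{m=0}^{M-1}q_j(m),\qquad G_j(M)=\sum_{m=0}^{M-1}[A^m]_{jj}.$$

The RTR algorithm is the fixed rule

$$w_j(m)=\frac{q_j(m)}{R_j(M)},\qquad 0\le m<M.\tag{5}$$

These weights depend only on the entries of $A$ within $M$ hops of $j$.

Let $g_j(\tau)$ be the vector with entries $\mathbb P_i(H_j\le\tau)$, so that $g_j(-1)=0$. Conditioning on the first step gives

$$g_j(\tau)=A\,g_j(\tau-1)+q_j(\tau)e_j.\tag{6}$$

Multiplication by $A$ preserves the sum of the entries. Hence

$$R_j(M)=\sum_{i=1}^n\mathbb P_i(H_j<M)=n\,\mathbb P_\pi(H_j<M).\tag{7}$$

It follows that $1\le R_j(M)\le\min(M,n)$. Moreover, the average of the $R_j(M)$ is the expected range

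$$R(M)=\mathbb E_\pi\big|\{Z_0,\dots,Z_{M-1}\}\big|.$$

If $A$ is transitive, then $R_j(M)=R(M)$ for all $j$.

**LEMMA 1.** *Let $w(0),\dots,w(M-1)$ be real numbers with unit sum, used by agent $j$. Let $b(\tau)$ be given by (2), and let $p=\max_{0\le\tau<M}[b(\tau)]_j$.*

1. *We have $p\ge1/R_j(M)$, with equality for the weights (5).*
2. *If the weights are nonnegative, then $0\le[b(\tau)]_i\le p$ for all $i$ and $\tau$.*
3. *For equal weights, $1/p=M/G_j(M)\ge R_j(M)/2$.*

PROOF. We show by induction that $b(\tau)\le p\,g_j(\tau)$ entrywise for $\tau<M$. Both sides vanish at $\tau=-1$. For $\tau\geq 0$, the inequality holds at entry $j$ because $[g_j(\tau)]_j=1$. At the other entries it follows from (2), (6) and the nonnegativity of $A$. Summing the entries at $\tau=M-1$ gives $1\le pR_j(M)$. For the weights (5), comparison of (2) and (6) gives $b(\tau)=g_j(\tau)/R_j(M)$ for $\tau<M$. This proves part 1.

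If $i\ne j$ or $\tau\ge M$, then $[b(\tau)]_i$ is a convex combination of the entries of $b(\tau-1)$. Part 2 follows by induction.

For equal weights and $\tau<M$, we have $[b(\tau)]_j=G_j(\tau+1)/M$, so $p=G_j(M)/M$. Unrolling (6) at entry $j$ gives $\sum_{m=0}^\tau q_j(m)[A^{\tau-m}]_{jj}=1$. Summing over $0\le\tau\le2M-2$ yields $R_j(M)G_j(M)\le2M-1$, which proves part 3. $\square$

## 4 CONVERGENCE ANALYSIS FOR RTR

We now show that the peak in Lemma 1 determines the error exponent. We make the following assumptions.

**ASSUMPTION 1.** *There is a $\theta^*\in\Theta$ such that, for each $\theta\ne\theta^*$, the scores $\xi^\theta_{j,t}=h_{j,t}(\theta^*)-h_{j,t}(\theta)$ are integrable and $\Delta_\theta=-\sum_j\mathbb E\,\xi^\theta_{j,1}>0$. To exclude a degenerate tie, we also require that if $\sum_j\xi^\theta_{j,1}\le0$ almost surely, then this inequality is almost surely strict.*

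**ASSUMPTION 2.** *There is an $\alpha\in(0,1]$ such that, for all $j$ and $\theta\ne\theta^*$, the limit*

$$c_{j,\theta}=\lim_{x\to\infty}-x^{-\alpha}\log\mathbb P(\xi^\theta_{j,1}>x)$$

*exists in $(0,\infty]$.*

Bounded scores and Gaussian scores correspond to $\alpha=1$ with all $c_{j,\theta}=\infty$.

**DEFINITION 2.** *The error probability $P_k$ is the probability that $\mu_{i,k'}(\theta)\ge\mu_{i,k'}(\theta^*)$ for some agent $i$, some $\theta\ne\theta^*$ and some $k'\ge k$.*

**DEFINITION 3.** *Let $\Lambda_\theta(\eta)=\sum_j\log\mathbb E\,e^{\eta\xi^\theta_{j,1}}$. For $r\in(0,n]^n$, let $I(r)=\min_{\theta\ne\theta^*}I_\theta(r)$, where*

$$I_\theta(r)=\begin{cases}\displaystyle\min_j\ c_{j,\theta}\,(r_j\Delta_\theta/n)^\alpha,&\alpha<1,\\[2mm] \displaystyle\sup\big\{-\Lambda_\theta(\eta):\ 0\le\eta<\min_j c_{j,\theta}\,r_j/n\big\},&\alpha=1.\end{cases}$$

We write $\mathbf R_M=(R_1(M),\dots,R_n(M))$.

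**PROPOSITION 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) Every reuse rule with window $M$ satisfies*
$$\limsup_{k\to\infty}-k^{-\alpha}\log P_k\le I(\mathbf R_M).$$

*(b) The RTR algorithm attains this bound:*
$$\lim_{k\to\infty}-k^{-\alpha}\log P_k=I(\mathbf R_M).$$

*(c) For any fixed rule with nonnegative weights, the limit exists and equals $I(r)$, where $1/r_j=\max_{0\le\tau<M}[b_{j,1}(\tau)]_j$. In particular, $r_j=M/G_j(M)$ for ORV, and $r_j=1$ without reuse. For the fusion center, the limit is $I(n\mathbf 1)$.*

PROOF. See Appendix A. $\square$

Suppose that $I(\mathbf 1)<\infty$. Define the learning time of a rule as $k(\varepsilon)=\min\{k:P_k\le\varepsilon\}$. If the rule has exponent $I\in(0,\infty)$, then $k(\varepsilon)\sim(\log(1/\varepsilon)/I)^{1/\alpha}$ as $\varepsilon\to0$. By Proposition 1, the largest factor by which a window of length $M$ can shorten the learning time, in this limit, is

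$$\sigma(M)=\big(I(\mathbf R_M)/I(\mathbf 1)\big)^{1/\alpha}.$$

**COROLLARY 1.** *Suppose that Assumptions 1 and 2 hold and that $I(\mathbf 1)<\infty$.*

1. *We have $\sigma(M)\le\min(M,n)$, and ORV achieves a speed-up of at least $\sigma(M)/2$.*
2. *If $\alpha<1$ and $A$ is transitive, then $\sigma(M)=R(M)$.*
3. *If $\alpha=1$ and all $c_{j,\theta}$ are infinite, then $\sigma(M)=1$.*
4. *Let $\alpha=1$ and $\Theta=\{\theta^*,\theta\}$, and suppose that $\Lambda_\theta$ has a minimizer $\eta^*\in(0,\min_jc_{j,\theta})$. Some reuse rule with window $M$ attains the exponent of the fusion center if and only if*
$$\mathbb P_\pi(H_j<M)\ge\eta^*/c_{j,\theta}\quad\text{for every }j.\tag{8}$$

PROOF. The function $I$ is nondecreasing in each coordinate. For $a\ge1$ and $ar\in(0,n]^n$, it satisfies $I(ar)^{1/\alpha}\le aI(r)^{1/\alpha}$. This is an equality for $\alpha<1$. For $\alpha=1$, it follows from the convexity of $\Lambda_\theta$ and $\Lambda_\theta(0)=0$. Together with Lemma 1, these facts give parts 1 and 2. In part 3, $I$ does not depend on $r$. In part 4, $\Lambda_\theta$ is strictly convex, so $I(r)=-\Lambda_\theta(\eta^*)$ exactly when $c_{j,\theta}r_j/n\ge\eta^*$ for all $j$. Now use (7). $\square$

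**REMARK 1.** The range law also governs exponential tails in large networks. Take two hypotheses and $\alpha=1$, and let the scores have a common fixed law with mean $-d$ and tail constant $c<\infty$. Then $\Lambda_\theta(\eta)/n=-d\eta+o(\eta)$ as $\eta\downarrow0$. For scalar $r$, this gives $I(r\mathbf 1)\sim cdr$ as $r/n\to0$. On transitive networks with $R(M)=o(n)$, we thus have $\sigma(M)\sim R(M)$.

**REMARK 2.** For the lazy simple random walk on a torus of side at least $2M$, the range $R(M)$ has order $\sqrt M$ in one dimension, $M/\log M$ in two, and $M$ in three or more (cf. [6]). Thus the value of reuse depends on the topology. Without reuse, the exponent is $I(\mathbf 1)$ for every $A$, so faster mixing alone cannot replace reuse.

**REMARK 3.** The convergence analysis in [4] assumes bounded scores. In that case, part 3 of Corollary 1 shows that reuse leaves the error exponent unchanged. The order-$M^2$ acceleration asserted after [4, Proposition 2] therefore does not hold for the time needed to make reliable decisions. The real gain in the exponent occurs for heavier tails.

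## 5 OPTIMAL REUSE WITH GAUSSIAN SCORES

Reuse can still help when it leaves the exponent unchanged. In this section, there are two hypotheses, and all scores are Gaussian with mean $-d<0$ and variance $v>0$. This is the case of identical agents testing a Gaussian shift with $\beta=0$. The reuse weights are deterministic, but may be signed and may vary with the agent and with time.

After $k$ rounds, the fusion center errs with probability $\Phi(-d\sqrt{nk/v})$, where $\Phi$ is the standard normal distribution function. As in [5, 8], we express an agent's loss as a delay.

**DEFINITION 4.** *For $k$ at least some $k_0$, the delay $\delta_{i,k}$ is defined by*
$$\mathbb P\big(\mu_{i,k}(\theta)\ge\mu_{i,k}(\theta^*)\big)=\Phi\big(-d\sqrt{n(k-\delta_{i,k})/v}\big).$$
*The mean delay of the rule is*
$$D=\liminf_{k\to\infty}\frac1{nk}\sum_{k'=k_0}^k\sum_{i=1}^n\delta_{i,k'}.$$

Appendix B shows that these quantities are well defined. We write $\langle f\rangle$ for the average of $f(z)$ over the unit circle, and we set

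$$\bar A=A-\mathbf 1\mathbf 1^T/n,\qquad N_j(z)=n\big\|(\mathrm{Id}-z\bar A)^{-1}(e_j-\mathbf 1/n)\big\|_2^2.$$

**PROPOSITION 2.** *In the Gaussian setting above, the mean delay without reuse is $\frac1n\sum_j\langle N_j\rangle$. The infimum of the mean delay over all deterministic reuse rules, of all finite windows, is*

$$D^*=\frac1n\sum_{j=1}^n\left\langle\frac{\log\big(1+|1-z|^2N_j(z)\big)}{|1-z|^2}\right\rangle.\tag{9}$$

*It is approached by fixed rules whose weights depend only on $A$.*

PROOF. See Appendix B. $\square$

**COROLLARY 2.** *Suppose in addition that $A$ is symmetric and transitive, with eigenvalues $1>\lambda_2\ge\dots\ge\lambda_n\ge0$ besides the eigenvalue $1$. Let $Q=\sum_{i\ge2}(1-\lambda_i)^{-2}$. The mean delay without reuse is $\sum_{i\ge2}(1-\lambda_i^2)^{-1}$. On the other hand, ORV with $M=\lceil\sqrt{3Q}\,\rceil$ satisfies*

$$\frac{\sqrt Q}{3\pi}\le D^*\le D_{\rm ORV}\le\frac32\sqrt Q.$$

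PROOF. By transitivity, each $N_j$ equals the average over $j$, which is

$$N(z)=\sum_{i\ge2}\frac1{|1-\lambda_iz|^2}=\sum_{i\ge2}\frac1{(1-\lambda_i)^2+\lambda_i|1-z|^2}\le Q.$$

The first claim follows from $\langle|1-\lambda z|^{-2}\rangle=(1-\lambda^2)^{-1}$.

Note that $Q\ge1$. If $z=e^{\mathrm i\omega}$ with $|\omega|\le Q^{-1/2}$, then $|1-z|\le Q^{-1/2}\le1-\lambda_i$ for all $i\geq 2$, so $N(z)\ge Q/2$. Using $\log(1+x)\ge x/(1+x)$, the integrand in (9) is at least $Q/3$ on this arc. This gives the lower bound.

For equal weights, formula (14) in Appendix B gives

$$D_{\rm ORV}\le\sum_{m=1}^M(1-m/M)^2+\frac QM\le\frac M3+\frac QM.$$

With the stated $M$, this is at most $2\sqrt{Q/3}+1/3\le\frac32\sqrt Q$. $\square$

**REMARK 4.** The delay without reuse is within a factor of two of Kemeny's constant $\sum_{i\ge2}(1-\lambda_i)^{-1}$. The intersection time is the expected time until the trajectories of two independent walks share a vertex, maximized over their starting points. For lazy reversible transitive chains, it is of order $\sqrt Q$ by [14, Theorem 1.5]. For such networks, the best delay under reuse therefore has the order of the intersection time. Evaluating the sums for lazy simple random walks gives the following orders.

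| Network | No reuse | Optimal reuse |
|---|---|---|
| Ring | $n^2$ | $n^2$ |
| Two-dimensional torus | $n\log n$ | $n$ |
| Three-dimensional torus | $n$ | $n^{2/3}$ |
| Transitive expander | $n$ | $\sqrt n$ |

## 6 APPLICATIONS

The statements in this section follow from the formulas above. No simulation is involved.

### 6.1 Location Identification

In [4, Section 6.1], the observation of agent $j$ is Gaussian, say with variance $v_j$. The likelihood $l_j(\cdot|\theta)$ is Gaussian with a variance $v_{j,\theta}$ that increases with the distance from $j$ to the location $\theta$. Suppose that the links are noiseless, that Assumption 1 holds, and that some agent is farther from some candidate location than from $\theta^*$.

For $\beta=0$, the scores are polynomials of degree at most two in the observation. Assumption 2 holds with $\alpha=1$, and the error probability of RTR or ORV decays exponentially.

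For $\beta>0$, the score is a polynomial of degree at most four, with quartic coefficient $\frac\beta4(v_{j,\theta^*}^{-2}-v_{j,\theta}^{-2})$. Hence Assumption 2 holds with $\alpha=1/2$ and

$$c_{j,\theta}=\frac1{v_j\sqrt{\beta\,(v_{j,\theta^*}^{-2}-v_{j,\theta}^{-2})}}\quad\text{if }v_{j,\theta}>v_{j,\theta^*},$$

and $c_{j,\theta}=\infty$ otherwise. Thus every positive varentropy weight slows the decay to $\exp(-(I+o(1))\sqrt k)$ with $0<I<\infty$. No finite window restores exponential decay. On a transitive network, the best window-$M$ rule shortens the learning time by exactly the factor $R(M)$.

### 6.2 Variance Detection

Let $\beta=0$, and let every agent test the true law $\mathcal N(0,1)$ against $\mathcal N(0,2)$. The score is $s^2/4-\frac12\log2$. Hence $c=2$, $d=\frac12\log2-\frac14$ and $\eta^*=2-1/\log2$.

The fusion center has exponent about $0.0298\,n$. Without reuse, the exponent is at most $cd\approx0.193$, whatever the size of the network. By (8), a window $M$ suffices to match the fusion center if and only if

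$$\min_j\mathbb P_\pi(H_j<M)\ge1-\frac1{2\log2}\approx0.279.$$

For $A=\mathbf 1\mathbf 1^T/n$, the left side is $1-(1-1/n)^M$. The shortest such window is then about $0.327\,n$ for large $n$.

## 7 CONCLUSION

For log-linear learning over a fixed primitive doubly stochastic network, and under our tail assumption, we have found the best error exponent that a given reuse window allows, together with a rule that attains it. For identical Gaussian scores, we have found the infimum of the mean delay over deterministic rules.

Both converses concern rules of the form (1), in which every observation is released in full within its window. They do not cover rules that clip the scores, or general message passing, which can do better. Time-varying networks, and the optimal delay for light-tailed scores that are not Gaussian, remain to be studied.

## A PROOF OF PROPOSITION 1

By (3), agent $i$ fails to prefer $\theta^*$ to $\theta$ at time $k$ exactly when

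$$X_{i,k}^\theta=\sum_{t=1}^k\sum_{j=1}^nu_{ij}(t,k)\,\xi^\theta_{j,t}\ \ge\ 0.$$

We prove two lemmas for any array $u$ satisfying (4) and any $r\in(0,n]^n$. In their proofs, we fix $\theta$ and drop it from the notation. For $\alpha=1$, we put $\bar\eta=\min_jc_jr_j/n$ and $\Lambda_j(\eta)=\log\mathbb E\,e^{\eta\xi_{j,1}}$. Each $\Lambda_j$ is finite and continuous on $[0,c_j)$, and analytic on $(0,c_j)$.

**LEMMA 2.** *If $u$ is deterministic and $0\le u_{ij}(t,k)\le n/r_j$, then $\liminf_k-k^{-\alpha}\log P_k\ge I(r)$.*

PROOF. For $a>0$, we have $\sum_{k'\ge k}e^{-ak'^\alpha}=e^{-(a+o(1))k^\alpha}$. By the union bound, it suffices to show for each $i$ and $\theta$ that $\liminf_k-k^{-\alpha}\log\mathbb P(X_{i,k}\ge0)\ge I_\theta(r)$.

*The case $\alpha=1$.* Let $0\le\eta<\bar\eta$. All the numbers $\eta u_{ij}(t,k)$, and $\eta$ itself, lie in the compact interval $[0,\eta n/r_j]\subset[0,c_j)$. The Chernoff bound, uniform continuity and (4) give

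$$\log\mathbb P(X_{i,k}\ge0)\le\sum_{t=1}^k\sum_j\Lambda_j\big(\eta u_{ij}(t,k)\big)=k\Lambda(\eta)+o(k).$$

Now optimize over $\eta$.

*The case $\alpha<1$.* We use truncation, as in [7, 12]. Take $0<\gamma<\min_jc_j(r_j/n)^\alpha$, and let $Y_j=(n/r_j)\xi_{j,1}$. Then

$$\mathbb E\big[(1+|Y_j|)\,e^{\gamma(Y_j^+)^\alpha}\big]<\infty.\tag{10}$$

Put $x=k\Delta$ and $\eta=\gamma x^{\alpha-1}$, so that $\eta\to0$. Each of the $nk$ summands $V=u_{ij}(t,k)\xi_{j,t}$ has the law of $aY_j$ for some $a\in[0,1]$. By (10), the probability that some summand exceeds $x$ is $O(k\,e^{-\gamma x^\alpha})$.

Let $\phi(y)=e^y-1-y$. This function is convex, has its minimum at $0$, and satisfies $\phi(y)\le|y|e^{y^+}$. Since $\min(aY_j,x)$ lies between $0$ and $\min(Y_j,x)$,

$$\mathbb E\,e^{\eta\min(V,x)}\le1+\eta\,\mathbb EV+\mathbb E\,\phi\big(\eta\min(Y_j,x)\big).$$

We have $\eta\min(Y_j^+,x)\le\gamma(Y_j^+)^\alpha$. Thus $\phi(\eta\min(Y_j,x))/\eta$ is dominated by the integrable variable in (10), and it tends to zero pointwise. The last expectation is therefore $o(\eta)$, uniformly over the summands. By (4), the means $\mathbb EV$ sum to $-k\Delta+O(1)$. Hence

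$$\mathbb P\Big(\sum\min(V,x)\ge0\Big)\le\exp\big(-\eta k\Delta+o(\eta k)\big)=\exp\big(-(1+o(1))\gamma x^\alpha\big).$$

Adding the two bounds gives an exponent of at least $\gamma\Delta^\alpha$. Let $\gamma$ increase to its upper limit. $\square$

**LEMMA 3.** *Let $u$ be possibly random. If $\max_{0\le\tau<M}u_{jj}(t,t+\tau)\ge n/r_j$ for all $j$, all $t$ and all outcomes, then $\limsup_k-k^{-\alpha}\log P_k\le I(r)$.*

PROOF. It suffices to prove the bound $I_\theta(r)$ for each $\theta$. Fix an agent $j$, and choose $L$ with $\mathbb P(|\xi_{i,1}|\le L)>0$ for all $i$. Let $F_k$ be the event that $|\xi_{i,t}|\le L$ for all $(i,t)\ne(j,k)$ with $k\le t<k+M$. Its probability is positive and does not depend on $k$. Define

$$S_k=\sum_{t<k}\sum_i\xi_{i,t},\qquad U_k=nM(1+K)L+K\sum_{t<k}\sum_i\rho^{k-t}|\xi_{i,t}|.$$

By (4), on $F_k$ we have

$$X_{j,k+\tau}\ge u_{jj}(k,k+\tau)\,\xi_{j,k}+S_k-U_k,\qquad0\le\tau<M.\tag{11}$$

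The pair $(S_k,U_k)$, the variable $\xi_{j,k}$ and the event $F_k$ are independent, and none of them involves the weights. Choosing for each outcome a $\tau$ with $u_{jj}(k,k+\tau)\ge n/r_j$, we obtain for every $a>0$

$$P_k\ge\mathbb P(F_k)\;\mathbb P(S_k-U_k>-ka)\;\mathbb P(\xi_{j,1}>ka\,r_j/n).\tag{12}$$

*The case $\alpha<1$.* The means $\mathbb EU_k$ are bounded, so $(S_k-U_k)/k\to-\Delta$ in probability. For $a>\Delta$, (12) bounds the exponent by $c_j(ar_j/n)^\alpha$. Let $a\downarrow\Delta$ and minimize over $j$.

*The case $\alpha=1$.* Let $0<\eta<\bar\eta$ and $\epsilon>0$. Define $\tilde{\mathbb P}$ by the density $e^{\eta S_k-(k-1)\Lambda(\eta)}$. Under $\tilde{\mathbb P}$, the scores before time $k$ are independent and integrable, and their sum in each round has mean $\Lambda'(\eta)$. Hence the event

$$\{|S_k-k\Lambda'(\eta)|\le k\epsilon,\ U_k<k\epsilon\}$$

has $\tilde{\mathbb P}$-probability tending to one. Changing the measure back gives

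$$\limsup_k-\frac1k\log\mathbb P\big(S_k-U_k>k(\Lambda'(\eta)-2\epsilon)\big)\le\eta\Lambda'(\eta)-\Lambda(\eta)+\eta\epsilon.\tag{13}$$

Note that $\Lambda'(0+)=-\Delta$. There are three possibilities.

First, suppose that $\Lambda'$ is positive somewhere in $(0,\bar\eta)$. Then it is strictly increasing and has a zero $\eta^*$ there, and $I_\theta(r)=-\Lambda(\eta^*)$. Take $\eta\in(\eta^*,\bar\eta)$ and $\epsilon<\Lambda'(\eta)/2$. For large $k$, by (11), the event in (13) forces $X_{j,k}>0$ when combined with the independent event $F_k\cap\{|\xi_{j,k}|\le L\}$. Letting $\epsilon\downarrow0$ and then $\eta\downarrow\eta^*$ gives the claim.

Second, suppose that $\Lambda'\le0$ on $(0,\bar\eta)$ and $\bar\eta<\infty$. Choose $j$ with $c_jr_j/n=\bar\eta$, and take $a=2\epsilon-\Lambda'(\eta)$ in (12). Using (13) and letting $\epsilon\downarrow0$, we bound the exponent by

$$-\Lambda(\eta)+(\bar\eta-\eta)|\Lambda'(\eta)|\le I_\theta(r)+(\bar\eta-\eta)\Delta.$$

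Let $\eta\uparrow\bar\eta$.

Third, suppose that $\bar\eta=\infty$ and $\Lambda'\le0$ on $(0,\infty)$. Then $\Lambda\le0$ there, so $\sum_j\xi_{j,1}\le0$ almost surely. By Assumption 1 the inequality is strict. Thus $\Lambda(\eta)\to-\infty$ and $I_\theta(r)=\infty$, and there is nothing to prove. $\square$

We can now finish the proof. Part 1 of Lemma 1 applies to every realization of the weights, so Lemma 3 with $r=\mathbf R_M$ gives (a). For a fixed nonnegative rule, part 2 of Lemma 1 shows that Lemmas 2 and 3 both apply with the vector $r$ in (c). They also both apply to $u\equiv1$ with $r=n\mathbf 1$. Parts 1 and 3 of Lemma 1 identify $r$ for RTR and ORV. This proves (b) and (c). $\square$

## B PROOF OF PROPOSITION 2

*Reduction to one observation.* Put

$$a_{i,k}=\frac1n\sum_{t\le k}\sum_j\big(u_{ij}(t,k)-1\big),\qquad D_{i,k}=\frac1n\sum_{t\le k}\sum_j\big(u_{ij}(t,k)-1\big)^2.$$

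Both are bounded, by (4). The variable $X_{i,k}$ is Gaussian with mean $-dn(k+a_{i,k})$ and variance $vn(k+2a_{i,k}+D_{i,k})$. For large $k$, the delay is therefore well defined and equals

$$\delta_{i,k}=k-\frac{(k+a_{i,k})^2}{k+2a_{i,k}+D_{i,k}}=D_{i,k}+O(1/k).$$

For weights $w$ used by agent $j$, with influence vectors $b(\tau)$, define

$$J_j(w)=\frac1n\sum_{\tau\ge0}\|n\,b(\tau)-\mathbf 1\|_2^2.$$

Exchanging sums, and bounding the omitted tails by (4), we get

$$\sum_{k'\le k}\sum_iD_{i,k'}=\sum_j\sum_{t\le k}J_j(w_{j,t})+O(1).$$

Hence every deterministic rule has $D\ge\frac1n\sum_j\inf_wJ_j(w)$, and a fixed rule has $D=\frac1n\sum_jJ_j(w_j)$. It remains to minimize each $J_j$.

*A formula for $J_j$.* Let $W(z)=\sum_mw(m)z^m$, so that $W(1)=1$. Since $A^\tau e_j=\mathbf 1/n+\bar A^\tau(e_j-\mathbf 1/n)$, equation (2) gives

$$\sum_{\tau\ge0}z^\tau\big(n\,b(\tau)-\mathbf 1\big)=\frac{W(z)-1}{1-z}\,\mathbf 1+nW(z)(\mathrm{Id}-z\bar A)^{-1}(e_j-\mathbf 1/n).$$

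The two vectors on the right are orthogonal. Both are analytic in a neighborhood of the closed unit disk, because $\bar A$ has spectral radius less than one. By Parseval's identity,

$$J_j(w)=\left\langle\frac{|1-W|^2}{|1-z|^2}+|W|^2N_j\right\rangle.\tag{14}$$

Taking $W=1$ gives the delay without reuse.

*Minimization.* On the unit circle, $1+|1-z|^2N_j(z)$ is a positive rational function that is invariant under conjugation of $z$. Apply the Fejér–Riesz theorem to its numerator and denominator. This writes it as $|\Psi(z)|^2$, where $\Psi$ is rational with real coefficients and has no zeros or poles in the closed unit disk. We choose the sign so that $\Psi(1)=1$.

If $F$ is analytic in a neighborhood of the closed unit disk and has real Taylor coefficients, then

$$\left\langle\frac{2\,\mathrm{Re}\,(F(1)-F(z))}{|1-z|^2}\right\rangle=F'(1).\tag{15}$$

Indeed, for $F=z^m$ the left side is $\langle|1+z+\dots+z^{m-1}|^2\rangle=m$. The general case follows by summing the Taylor series.

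The integrand of (14), multiplied by $|1-z|^2$, equals

$$1-2\,\mathrm{Re}\,W+|\Psi W|^2=|1-\Psi W|^2+2\,\mathrm{Re}\,(\Psi W-W).$$

Apply (15) to $F=W-\Psi W$, for which $F(1)=0$ and $F'(1)=-\Psi'(1)$. We obtain

$$J_j(w)=\left\langle\frac{|1-\Psi W|^2}{|1-z|^2}\right\rangle-\Psi'(1).\tag{16}$$

Applying (15) to $F=-\log\Psi$ shows that $-\Psi'(1)$ is the $j$-th term of the sum in (9). This term is therefore a lower bound on $J_j$.

Finally, take for $W$ the Taylor polynomials of $1/\Psi$, rescaled so that $W(1)=1$. They converge to $1/\Psi$ uniformly on a disk of radius greater than one. By the maximum principle, $(1-\Psi W)/(1-z)$ tends to zero uniformly on the unit circle. The first term in (16) thus tends to zero, and the lower bound is the infimum. $\square$
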